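# Recoverable Robustness of Network Systems with Local Inner Loops: Exact Limits of the Complementary Design Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the complementary approach to consensus control, a nominal protocol is fixed first, and an inner loop driven by observer residuals is then added to recover $H_\infty$ robustness. For one agent, such a loop can reproduce any stabilizing controller. This paper asks how much it can recover in a network when each agent uses only the residuals within $r$ hops. We consider identical linear agents satisfying two rank conditions, undirected graphs of bounded degree, and a Lyapunov-based nominal gain proportional to $1/\lambda_2$. The inner loops may be heterogeneous, time-varying and nonlinear, provided that they are globally Lipschitz. Two convex problems of single-agent dimension define levels $\underline\gamma\le\overline\gamma$ that do not depend on $r$. On every graph family without large expander subgraphs, such as the planar graphs, the best level for fixed $r$ lies asymptotically between them, and trees attain both ends. On expanders, the single-agent optimum can be approached with a radius independent of the network size. Up to its boundary, the per-agent $H_2$ and $H_\infty$ region achievable by linear loops of one radius on all graphs is the single-agent region truncated at $\overline\gamma$. For integrator agents, the single-agent optimum is zero, whereas $\underline\gamma$ and $\overline\gamma$ both equal one half of the level of the static consensus protocol.

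**Index Terms.** Robust control, consensus, distributed control, Youla parameterization, $H_\infty$ control, $H_2$ control, expander graphs.

## I. Introduction

Designing for nominal performance first and restoring robustness afterwards is an attractive way to organize a feedback design. In the architectures of [2], [3], the second task is assigned to an operator $Q$ that acts on the residual of an observer. For a single plant, nothing is lost by proceeding in this order. By the Youla parameterization [4], a suitable $Q$ turns the nominal controller into any other stabilizing controller, and explicit formulas are given in [5].

Li, Jiao and Chen [1] carried this complementary approach over to multi-agent consensus. Their first step produces a distributed observer-based protocol. Their second step attaches the same filter $Q$ to the residual of every agent, and selects it through sufficient linear matrix inequalities. These inequalities do not reveal whether the first step has already put some robustness out of reach.

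Limitations of local feedback have been studied for other architectures. Lower bounds on $H_2$ coherence were derived for spatially invariant static and first-order controllers on lattices in [6], [7]. Loss of stability under fixed gains on growing graphs, and the role of algebraic connectivity, were examined in [8], [9]. A conflict between relative measurements and localized closed-loop responses was exhibited in [10]. On the positive side, [11] studies communication radii that guarantee a prescribed LQR loss per node, uniformly in the network size. To our knowledge, the best $H_\infty$ level of a residual-driven network has not been characterized.

The objective of this paper is to characterize that level. We keep the first step of [1], including its coupling gain proportional to $1/\lambda_2$, and enlarge the second step. Each agent may apply its own causal, globally Lipschitz operator to all residuals within $r$ hops, and these operators may be tailored to the graph. For graphs of bounded degree, and under two rank conditions on the agents, we obtain three results.

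Firstly, on large graphs without large expander subgraphs, no fixed radius gets asymptotically below a level $\underline\gamma$. This is the level at which one filter can serve both the slowest mode and an infinitely fast mode. It can be positive when the single-agent optimum is zero. For graph classes closed under connected induced subgraphs, the absence of expanders is exactly the condition for this obstruction.

Secondly, the worst case over graphs equals a level $\overline\gamma$ that one common filter, acting on each agent's own residual, already approaches. The structure chosen in [1] is therefore optimal in the worst case. Extra hops, heterogeneity and nonlinearity do not improve it.

Thirdly, extra hops do help the $H_2$ performance. For every $H_\infty$ level above $\overline\gamma$, a radius independent of the network size reduces the trade-off to that of a single agent.

Section II collects preliminaries, and Section III states the problem. Section IV contains the main results and their proofs. Section V solves an example in closed form, and Section VI concludes the paper.

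## II. Mathematical Preliminaries

### A. Notations

The Euclidean norm and the norm it induces are written $\|\cdot\|$. The symbol $\dagger$ denotes the pseudoinverse, $\mathbf 1_S$ is the indicator vector of a set $S$, and $\mathcal M=I-\frac1N\mathbf 1\mathbf 1^T$. The strictly proper matrices in $RH_\infty$ form the set $\mathcal S$. For a matrix $\mathbf Q$ with $N\times N$ blocks and a real unit vector $\varphi$, let
$$\mathbf Q[\varphi]=(\varphi^T\otimes I)\mathbf Q(\varphi\otimes I).$$
The letter $\kappa$ denotes constants that do not depend on the graph and may change from line to line.

### B. Graph Theory

All communication graphs are connected, undirected and unweighted, with $N\ge2$ nodes and degrees at most a fixed $\Delta\ge3$. The graph distance is $d(i,j)$. The Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2\Delta$ and real orthonormal eigenvectors $\nu_i$. Its spectral projection for an interval $I$ is $\Pi_I$, and $\mathcal E(\varphi)=\varphi^*\mathcal L\varphi$. A scalar or block matrix is *$r$-local* if its $(i,j)$ entry vanishes whenever $d(i,j)>r$.

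Let $e(S,S')$ count the edges between disjoint sets $S$ and $S'$, and let $\partial S$ be the set of edges leaving $S$. For a nonnegative vector $g$, the Cauchy–Schwarz inequality gives
$$\int_0^\infty|\partial\{g^2>\theta\}|\,d\theta=\sum_{\text{edges }ij}|g_i^2-g_j^2|\le\sqrt{2\Delta\,\mathcal E(g)}\,\|g\|.\tag{1}$$
Also, $\int_0^\infty|\{g^2>\theta\}|\,d\theta=\|g\|^2$.

A class of graphs is *expander-free* if for every $h>0$ there is an $m$ with the following property. In every member of the class, every node set $S$ with $|S|\ge m$ has a nonempty subset $S'$ such that
$$|S'|\le|S|/2,\qquad e(S',S\setminus S')\le h|S'|.\tag{2}$$
In such a class, $\lambda_2\to0$ as $N\to\infty$.

Planar graphs of bounded degree are expander-free by the separator theorem [12]. So are graphs of uniformly polynomial growth, such as lattices of fixed dimension, because balls in expanders grow exponentially. If a class is not expander-free, its members have arbitrarily large induced subgraphs with edge expansion above some $h>0$. By Cheeger's inequality [13], these subgraphs satisfy $\lambda_2\ge h^2/(2\Delta)$.

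**Lemma 1.** If $0<\eta\le1$ and $N\ge\eta^{-1/2}$, then at most $6\sqrt\eta\,N$ eigenvalues of $\mathcal L$ lie below $\eta$.

*Proof.* Let $\ell=\lceil\eta^{-1/2}\rceil$, and let $\varphi$ be a unit vector in the range of $\Pi_{[0,\eta)}$. A connected set of $\ell$ nodes containing $i$ has a node at which $|\varphi|\le\ell^{-1/2}$. Summing differences along a path to that node gives $|\varphi_i|\le\ell^{-1/2}+\sqrt{\ell\eta}$. Hence every diagonal entry of $\Pi_{[0,\eta)}$ is at most $6\sqrt\eta$. ∎

### C. Results on Operators

**Lemma 2.** The following statements hold.

i) ([14]) A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure.

ii) ([15]) Let $\mathcal K$ be compact and convex, and let $\mathcal D$ be convex. If $J$ is convex and lower semicontinuous on $\mathcal K$ and concave on $\mathcal D$, then $\min_{\mathcal K}\sup_{\mathcal D}J=\sup_{\mathcal D}\min_{\mathcal K}J$.

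iii) (Markov–Kakutani [16]) Commuting continuous affine self-maps of a nonempty compact convex subset of a locally convex space have a common fixed point.

## III. Formulation of the Robustness Recovery Problem

As in [1], the agents and the performance output are
$$\begin{aligned}\dot x_i&=Ax_i+B_0w_{0i}+B_1w_i+B_2u_i,\\ y_i&=C_2x_i+D_0w_{0i}+D_1w_i,\qquad z=(\mathcal M\otimes C_1)x,\end{aligned}\tag{3}$$
where $w_{0i}$ is white noise and $w_i$ is a disturbance. With $a_{ij}$ the entries of the adjacency matrix, the protocol is
$$\begin{aligned}\dot v_i&=Av_i+B_2\sum_ja_{ij}(u_i-u_j)-Gf_i,\\ f_i&=C_2v_i-\sum_ja_{ij}(y_i-y_j),\\ u_i&=c\,(Fv_i+q_i),\qquad F=-B_2^TP,\qquad c=t_0/\lambda_2.\end{aligned}\tag{4}$$
Here $f_i$ is the residual and $q_i$ is the output of the inner loop. The first design step fixes $P>0$, $t_0>0$ and $G$, independently of the graph.

**Assumption 1.** The matrix $A-GC_2$ is Hurwitz, and $A^TP+PA-2t_0PB_2B_2^TP<0$.

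The design in [1, Theorem 2] satisfies this assumption. Define
$$\begin{gathered}R_t=(sI-A-tB_2F)^{-1},\qquad Z=C_1R_{t_0}B_2,\\ E=(sI-A+GC_2)^{-1}(GD_1-B_1),\qquad Y=C_2E-D_1.\end{gathered}$$

**Assumption 2.** For every real $\omega$, $Z(j\omega)$ has full column rank and $Y(j\omega)$ has full row rank.

No condition is imposed at infinite frequency, and unstable zeros are allowed. Let $\mathcal Z$ be the finite set of points in the open right half-plane at which $Z$ or $Y$ loses rank.

An *inner loop of radius $r$* is a causal, globally Lipschitz map $\Phi:f\mapsto q$ on $L_2[0,\infty)$, with $\Phi(0)=0$, such that $q_i$ depends only on those $f_j$ with $d(i,j)\le r$. Its Lipschitz constant is unrestricted. The loops in [1] have the form $I\otimes Q$ and radius zero.

The observer error $v-(\mathcal L\otimes I)x$ does not depend on $u$, so every inner loop preserves consensus. For $w_0=0$ and zero initial states,
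$$v-(\mathcal L\otimes I)x=(\mathcal L\otimes E)w,\qquad f=(\mathcal L\otimes Y)w.\tag{5}$$

Let $\Gamma_r(\mathcal G)$ be the infimum of the $L_2$ gain from $w$ to $z$ over all inner loops of radius $r$ on the graph $\mathcal G$. Let $\gamma_\star$ be the infimum of the $H_\infty$ norm from $w_i$ to $C_1x_i$ for one agent under proper rational stabilizing output feedback.

> **Main Problem:** For fixed $r$, determine how close $\Gamma_r(\mathcal G)$ comes to $\gamma_\star$ on large graphs. Determine also which $H_2$ and $H_\infty$ specifications can be met with a radius independent of the graph.

**Remark 1.** The observer displayed in [1] contains only the nominal part of the input. The error equation and the closed loop analyzed there are those obtained with the total input, which is why (4) uses it. The absolute output design of [1] also reduces to (4), after its observer states are multiplied by $\mathcal L\otimes I$.

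## IV. Limits of the Two-Step Complementary Approach

Assumptions 1 and 2 are in force throughout this section.

### A. Reduction to Modal Subsystems

We begin by removing nonlinearity and time variation. The argument combines the linear optimality principle for quadratic teams [17], [18] with averaging over time shifts [19].

**Lemma 3.** If an inner loop of radius $r$ has closed-loop gain at most $\gamma$, then so does some $r$-local $\mathbf Q\in H_\infty$.

*Proof.* Write $z=\mathscr Aw+\mathscr Bq$ and $f=\mathscr Cw$, where the three operators are bounded, causal and time-invariant. Let $\mathcal K$ consist of the linear inner loops of radius $r$ whose norm does not exceed the Lipschitz constant of $\Phi$. This set is convex and compact in the weak operator topology.

Take $w^1,\dots,w^m\in L_2$ with $\sum_k\|w^k\|^2=1$, and let $w=\sum_k\xi_kw^k$ with independent standard Gaussian variables $\xi_k$. Let $f^\varepsilon=\mathscr Cw+\varepsilon n$, where $n$ is an independent nondegenerate Gaussian element of $L_2$. By Lemma 2 i), the derivative $D\Phi(f^\varepsilon)$ exists almost surely. It belongs to $\mathcal K$, and so does its weak expectation $\mathbf Q_\varepsilon$.

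Gaussian integration by parts gives $\mathbf E\{\xi_k\Phi(f^\varepsilon)\}=\mathbf Q_\varepsilon\mathscr Cw^k$. By Bessel's inequality,
$$\sum_k\|(\mathscr A+\mathscr B\mathbf Q_\varepsilon\mathscr C)w^k\|^2\le\mathbf E\|\mathscr Aw+\mathscr B\Phi(f^\varepsilon)\|^2\le\gamma^2+O(\varepsilon).$$
The left side is convex and weakly lower semicontinuous in the loop, and affine in the covariance of $w$. Lemma 2 ii), applied to the finite-rank covariances of trace one, shows that some member of $\mathcal K$ has gain at most $\gamma$.

These members form a compact convex set. Let $S_h$ be the delay by $h$. The map $\mathbf Q\mapsto S_h^*\mathbf QS_h$ is multiplicative on causal operators and fixes time-invariant ones, so it preserves that set. Lemma 2 iii) gives a common fixed point. Being causal, this fixed point commutes with all delays, and is therefore an $H_\infty$ multiplier. ∎

For a modal gain $t\ge t_0$, define
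$$\begin{gathered}V_t=tC_1R_tB_2,\qquad K_t(Q)=-C_1R_tG+V_tQ,\\ T_t(Q)=-C_1E+K_t(Q)Y,\qquad U_t=T_t(0).\end{gathered}$$
Let $T^0_t(Q)$ be the same expression with $(B_0,D_0)$ in place of $(B_1,D_1)$. For each finite $t$, the pairs $(T_t^0(Q),T_t(Q))$ with $Q\in RH_\infty$ are exactly the closed loops of one agent under proper rational stabilizing controllers. This is the Youla parameterization [4].

Since $(sI-A)E=-GY-B_1$, we have $U_t=C_1R_t(B_1+tB_2FE)$. For $q=\mathbf Qf$, equations (3)–(5) then give
$$T_{wz}=\mathbf U+\mathbf VX(I\otimes Y),\qquad X=(\mathcal L^\dagger\otimes I)\mathbf Q(\mathcal L\otimes I),\tag{6}$$
where $\mathbf U=\sum_{i\ge2}\nu_i\nu_i^T\otimes U_{c\lambda_i}$ and $\mathbf V=\sum_{i\ge2}\nu_i\nu_i^T\otimes V_{c\lambda_i}$. In particular,
$$T_{wz}[\nu_i]=T_{c\lambda_i}(\mathbf Q[\nu_i]),\qquad i\ge2.\tag{7}$$
The same formulas hold for $T_{w_0z}$. If $\mathbf Q$ is a polynomial in $\mathcal L$, the closed loop decouples into the subsystems (7).

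Put $\tau=t-t_0$, $H=-FR_{t_0}B_2$ and $W=-FR_{t_0}G$. Assumption 2 implies that $B_2$ has full column rank. Hence, with $A_0=A+t_0B_2F$ and $\operatorname{Re}s\ge0$,
$$H+H^*=(R_{t_0}B_2)^*\big(2\operatorname{Re}(s)P-A_0^TP-PA_0\big)R_{t_0}B_2>0.\tag{8}$$
The resolvent identity gives
$$K_t(Q)=-C_1R_{t_0}G+Z(I+\tau H)^{-1}(\tau W+tQ).\tag{9}$$
We extend all definitions to $t=\infty$ by taking the limit in (9), which is locally uniform in $s$. For $s\notin\mathcal Z$, the matrix $V_t(s)$ has the left inverse $t^{-1}(I+\tau H)Z^\dagger$, which is bounded uniformly in $t$.

**Lemma 4.** On $\operatorname{Re}s\ge0$, uniformly in $t\in[t_0,\infty]$, the functions $U_t$ and $V_t$ are Lipschitz, $\|U_t\|\le\kappa/(1+|s|)$ and $\|V_t\|\le\kappa$. For $Q\in\mathcal S$, the functions $T_t(Q)$ and $T_t^0(Q)$ are bounded uniformly in $t$ and converge as $t\to\infty$, both in $H_\infty$ and in $H_2$.

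*Proof.* Use the inner product defined by $P$, in which $B_2B_2^TP$ is self-adjoint and nonnegative. Assumption 1 gives $\operatorname{Re}\langle x,R_t^{-1}x\rangle\ge\alpha\|x\|^2$ for some $\alpha>0$ independent of $t$. Also, $\|R_t^{-1}x\|\ge(|s|-\|A_0\|)\|x\|$. Thus $\|R_t\|\le\kappa/(1+|s|)$. The identity
$$tR_tB_2=\big(I-R_t(sI-A)\big)B_2(B_2^TPB_2)^{-1}$$
bounds $tR_tB_2$, and $dR_t/ds=-R_t^2$ gives the Lipschitz bounds. For $Q\in\mathcal S$, both closed loops are $O(1/(1+|s|))$ uniformly in $t$. Locally uniform convergence therefore implies convergence in both norms. ∎

The two levels of interest are the values of the convex problems
$$\underline\gamma=\inf_{Q\in\mathcal S}\ \max_{t\in\{t_0,\infty\}}\|T_t(Q)\|_\infty,\qquad\overline\gamma=\inf_{Q\in\mathcal S}\ \sup_{t\in[t_0,\infty]}\|T_t(Q)\|_\infty.\tag{10}$$
They satisfy $\gamma_\star\le\underline\gamma\le\overline\gamma$.

Let $I\subset[t_0,\infty]$ contain $t_0$. Call $Q$ *$(I,\gamma)$-admissible* if it is analytic on $\operatorname{Re}s>0$, real on the real axis, and satisfies $\|T_t(Q)(s)\|\le\gamma$ there for all $t\in I$.

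**Lemma 5.** The $(I,\gamma)$-admissible functions form a compact set under locally uniform convergence. If this set is nonempty, then $\inf_{Q\in\mathcal S}\sup_{t\in I}\|T_t(Q)\|_\infty\le\gamma$.

*Proof.* The constraint at $t_0$ bounds $ZQY$. Outside small discs around $\mathcal Z$, the pseudoinverses of the rational matrices $Z$ and $Y$ grow at most polynomially. Hence $\|Q(s)\|\le\kappa(1+|s|)^k$ there, and also inside the discs by the maximum principle. Montel's theorem gives compactness.

Let $\phi=(1+\varepsilon s)^{-k-1}$ and $Q_1=\phi Q$. Then
$$T_t(Q_1)=\phi T_t(Q)+(1-\phi)U_t,$$
whose norm is at most $\gamma+O(\varepsilon)$ uniformly on $I$, by Lemma 4. The function $Q_1$ is bounded and vanishes at infinity. Put $Q_2(s)=Q_1(s+\sigma)$ with $\sigma>0$. For fixed $\varepsilon$, the Lipschitz bounds give $T_t(Q_2)(s)-T_t(Q_1)(s+\sigma)=O(\sigma)$ uniformly. Finally, $Q_2$ is continuous on the closed half-plane and vanishes at infinity, so it is a uniform limit of members of $\mathcal S$. ∎

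The first theorem shows that full recovery is possible whenever $\lambda_2\mathcal L^\dagger$ can be approximated by a polynomial in $\mathcal L$ of low degree.

**Theorem 1.** Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a $\kappa_\varepsilon$ such that, for all $\mathcal G$ and $r$,
$$\gamma_\star\le\Gamma_r(\mathcal G)\le\min\{\overline\gamma,\ \gamma_\star+\varepsilon+\kappa_\varepsilon\,\delta_r(\mathcal G)\},$$
where
$$\delta_r(\mathcal G)=\min_{\deg p\le r}\ \max_{i\ge2}\Big|p(\lambda_i)-\frac{\lambda_2}{\lambda_i}\Big|\le\Big(1-\frac{\lambda_2}{2\Delta}\Big)^{r+1}.$$

*Proof.* The lower bound follows from Lemma 3, equation (7) with $i=2$, and Lemma 5 with $I=\{t_0\}$. Loops of the form $I\otimes Q$ give the bound $\overline\gamma$.

Given $\tilde Q\in RH_\infty$, let $Q_a=t_0H\tilde Q-W\in\mathcal S$. Substitution in (9) yields
$$K_t\Big(Q_a+\frac{t_0}{t}(\tilde Q-Q_a)\Big)=K_{t_0}(\tilde Q),\qquad t\in[t_0,\infty].\tag{11}$$
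Choose $\tilde Q$ with $\|T_{t_0}(\tilde Q)\|_\infty\le\gamma_\star+\varepsilon$, and use
$$\mathbf Q=I\otimes Q_a+p(\mathcal L)\otimes(\tilde Q-Q_a).\tag{12}$$
The $i$-th subsystem differs from $T_{t_0}(\tilde Q)$ by $(p(\lambda_i)-\lambda_2/\lambda_i)V_{c\lambda_i}(\tilde Q-Q_a)Y$, so Lemma 4 gives the second upper bound. The estimate of $\delta_r$ comes from the polynomial $p(\lambda)=\lambda_2\big(1-(1-\lambda/(2\Delta))^{r+1}\big)/\lambda$. ∎

### B. Expander-Free Case

We will show that, without expanders, a local loop cannot act on the slowest mode without acting similarly on some much faster mode. A heterogeneous loop can behave differently in different parts of the graph. The faster mode must therefore be found inside a prescribed region, and the next lemma supplies it. Its proof adapts the smoothing and peeling of sparse cuts used by Kun [20].

**Lemma 6.** For an expander-free class and $\delta\in(0,1)$, there is an $\eta>0$ with the following property. Suppose a member has $N\ge1/\eta$ nodes and a nonempty node set $\Omega$ with $|\partial\Omega|\le\eta|\Omega|$. Then there are $\mu\in[\eta,\delta]$ and a real unit vector $\varphi$ in the range of $\Pi_{[\mu,(1+\delta)\mu]}$ such that $\sum_{i\notin\Omega}\varphi_i^2\le\delta$.

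*Proof.* We first fix the constants. Let $h=\delta/600$, and let $m$ correspond to $h/2$ in (2). Choose $\zeta>0$ such that
$$\sigma:=3\sqrt{2\Delta}\,\zeta\le\min\{h/8,\,1/(2m)\}.$$
Choose continuous functions $\chi_1,\dots,\chi_k:[0,2\Delta]\to[0,1]$ with $\sum_l\chi_l^2\ge1$ on $[\zeta^2,\delta/2]$. We require each $\chi_l$ to be supported in an interval $[\mu_l,(1+\delta)\mu_l]$ with $\mu_l\in[\zeta^2/2,\delta]$. Put $\xi=\sqrt\delta/(20\sqrt k)$, and choose $\rho$ such that each $\chi_l$ is within $\xi$ of a polynomial of degree at most $\rho$. Finally, take $\eta\le\min\{\zeta^2/2,1/(3m)\}$ with $\eta\big(1+(\Delta+1)^\rho\xi^{-2}\big)\le h$.

*Step 1: selecting a set.* Let $\Omega_1=\Omega$. While $\Omega_j$ is nonempty, let $S_j$ be a smallest nonempty subset of $\Omega_j$ with $e(S_j,\Omega_j\setminus S_j)\le h|S_j|$, and put $\Omega_{j+1}=\Omega_j\setminus S_j$. The set $\Omega_j$ itself qualifies, so the $S_j$ partition $\Omega$. Moreover, $\sum_j|\partial S_j|\le2h|\Omega|+|\partial\Omega|$.

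Let $\mathcal B$ consist of the nodes of $\Omega$ within distance $\rho$ of its complement. Then $|\mathcal B|\le(\Delta+1)^\rho|\partial\Omega|$, and so
$$\sum_j\big(|\partial S_j|+\xi^{-2}|S_j\cap\mathcal B|\big)\le3h|\Omega|.$$
Consequently, some $S=S_j$ satisfies
$$|\partial S|\le3h|S|,\qquad|S\cap\mathcal B|\le\xi^2|S|.\tag{13}$$

*Step 2: the set has intermediate spectral content.* We claim that
$$\|\Pi_{[\zeta^2,\delta/2]}\mathbf 1_S\|^2>|S|/100.\tag{14}$$
Suppose not. By (13), the part of $\mathbf 1_S$ above $\delta/2$ has squared norm at most $2|\partial S|/\delta\le|S|/100$. Thus $\psi=\Pi_{[0,\zeta^2)}\mathbf 1_S$ satisfies $\|\psi-\mathbf 1_S\|^2\le|S|/50$.

Apply (1) to the positive part of $\psi$, with $\theta\in[1/9,4/9]$. This gives a level set $S'$ with $|\partial S'|\le\sigma|S|$. On the symmetric difference of $S$ and $S'$ we have $|\psi-\mathbf 1_S|\ge1/3$, so this difference has at most $|S|/5$ nodes.

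If $S'$ is not the whole graph, then $1\le|\partial S'|\le|S|/(2m)$. Otherwise, $|S|\ge5N/6$. In both cases $|S|\ge2m$. The set $S''=S'\cap\Omega_j$ has between $4|S|/5$ and $6|S|/5$ nodes, and so $2|S''|/3\ge m$.

Using (2) with $h/2$, remove subsets from $S''$ successively until their union $D$ first has at least $|S''|/3$ nodes. Each removal takes at most half of what remains, so $|D|\le2|S''|/3$. Therefore $|S|/4\le|D|<|S|$, and
$$e(D,\Omega_j\setminus D)\le\tfrac h2|D|+|\partial S'|\le h|D|.$$
This contradicts the minimality of $S$ and proves (14).

*Step 3: localization.* By (14), some $\tilde\varphi=\chi_l(\mathcal L)\mathbf 1_S$ has $\|\tilde\varphi\|^2\ge|S|/(100k)$. A polynomial in $\mathcal L$ of degree at most $\rho$ maps $\mathbf 1_{S\setminus\mathcal B}$ to a vector supported in $\Omega$. By (13), the part of $\tilde\varphi$ outside $\Omega$ therefore has norm at most $2\xi\sqrt{|S|}\le\sqrt\delta\,\|\tilde\varphi\|$. Normalizing $\tilde\varphi$ completes the proof. ∎

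Next we show that a local matrix appearing in a bounded closed loop acts on slowly varying vectors like a diagonal matrix.

**Lemma 7.** Let $\Psi$ be a complex $r$-local matrix with $\|\mathcal L^\dagger\Psi\mathcal L\|\le\kappa_0$, and let $a=\Psi^T\mathbf 1$. If $N$ is large enough in terms of $r$ and $\Delta$, then
$$\|\Psi\|\le\kappa,\qquad\max_i|a_i|\le\kappa,\qquad\|\Psi^T\varphi-\operatorname{diag}(a)\varphi\|\le\kappa\sqrt{\mathcal E(\varphi)}\tag{15}$$
for all $\varphi$, where $\kappa$ depends only on $r$, $\Delta$ and $\kappa_0$.

*Proof.* Transposing the hypothesis gives
$$\|\mathcal L\Psi^T\varphi\|\le\kappa_0\|\mathcal L\varphi\|\qquad\text{for }\varphi\perp\mathbf 1.\tag{16}$$
Given $i$, choose $j$ with $d(i,j)>2r+2$, and apply (16) to $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. The two images have disjoint supports, so $\psi=\Psi^T\mathbf 1_{\{i\}}$ satisfies $\|\mathcal L\psi\|\le3\Delta\kappa_0$.

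The vector $\psi$ is supported within distance $r$ of $i$. Summing differences along paths to a node at distance $r+1$ gives $\|\psi\|^2\le\kappa\mathcal E(\psi)\le\kappa\|\psi\|\|\mathcal L\psi\|$. Hence the entries of $\Psi$ are bounded, which proves the first two estimates.

The $i$-th entry of the vector in the third estimate is $\sum_j\Psi_{ji}(\varphi_j-\varphi_i)$. Expand each difference along a shortest path. Each edge is used a bounded number of times, and the estimate follows. ∎

**Lemma 8.** Consider graphs from an expander-free class with $N\to\infty$. On each, let $\Psi$ be $r$-local, with $r$ fixed and $\|\mathcal L^\dagger\Psi\mathcal L\|$ bounded. If
$$\limsup\|\Pi_{[\eta,\infty)}\mathcal L^\dagger\Psi\mathcal L\|\le\gamma\quad\text{for every }\eta>0,$$
then $\limsup|\nu_2^T\Psi\nu_2|\le\gamma$.

*Proof.* Write $\nu=\nu_2$, with entries $\nu(i)$. After passing to a subsequence and multiplying $\Psi$ by a scalar of modulus one, we may assume that $\nu^T\Psi\nu\to b>0$. We must show that $b\le\gamma$. Since $\mathcal E(\nu)=\lambda_2\to0$, (15) gives $\sum_ia_i\nu(i)^2\to b$.

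By (15) and (16), $\mathcal E(\Psi^T\nu)\le\|\Psi^T\nu\|\|\mathcal L\Psi^T\nu\|=O(\lambda_2)$. Using (15) again, we obtain $\mathcal E(\operatorname{diag}(a)\nu)=O(\lambda_2)$.

Fix $b'\in(0,b)$ and put $g_i=\max\{\operatorname{Re}a_i-b',0\}\,|\nu(i)|$. Then
$$|g_i-g_j|\le|a_i\nu(i)-a_j\nu(j)|+\kappa|\nu(i)-\nu(j)|,$$
so $\mathcal E(g)\to0$. On the other hand, $\|g\|\ge\sum_ig_i|\nu(i)|\ge b-b'-o(1)$. By (1), $g$ has a nonempty level set $\Omega$ with $|\partial\Omega|/|\Omega|\to0$. On this set, $\operatorname{Re}a_i>b'$.

Fix $\delta\in(0,1)$. For large $N$, Lemma 6 supplies $\mu\in[\eta,\delta]$ and $\varphi$, with $\eta$ independent of $N$. Since $\mathcal E(\varphi)\le2\delta$, (15) gives
$$\operatorname{Re}\varphi^T\Psi\varphi\ge b'-\kappa\sqrt\delta.$$
We also have
$$\varphi^T\Psi\varphi=(\mu^{-1}\mathcal L\varphi)^T\,\Pi_{[\eta,\infty)}\mathcal L^\dagger\Psi\mathcal L\,(\mu\mathcal L^\dagger\varphi),$$
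where the outer vectors have norms at most $1+\delta$ and $1$. Hence $b'-\kappa\sqrt\delta\le(1+\delta)\gamma$. Now let $\delta\to0$ and $b'\to b$. ∎

We can now prove the lower bound for arbitrary local inner loops.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. For every infinite expander-free class and every fixed $r$,
$$\underline\gamma\le\liminf_{N\to\infty}\Gamma_r(\mathcal G)\le\limsup_{N\to\infty}\Gamma_r(\mathcal G)\le\overline\gamma.\tag{17}$$

*Proof.* The last inequality is in Theorem 1. Let $\gamma$ exceed the lower limit. By Lemma 3, there are graphs with $N\to\infty$ and $r$-local loops $\mathbf Q\in H_\infty$ with $\|T_{wz}\|_\infty\le\gamma$. By (7), each $\mathbf Q[\nu_2]$ is $(\{t_0\},\gamma)$-admissible. By Lemma 5, a subsequence converges to a $(\{t_0\},\gamma)$-admissible $Q$.

Fix $s\notin\mathcal Z$ with $\operatorname{Re}s>0$. The matrices $V_t(s)$ have uniformly bounded left inverses, and $Y(s)$ has a right inverse. Hence $X(s)$ in (6) is bounded along the sequence. For unit vectors $\alpha$ and $\beta$, define the scalar $r$-local matrix
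$$\Psi=(I\otimes\alpha^*)\big(I\otimes U_\infty+(I\otimes V_\infty)\mathbf Q(I\otimes Y)\big)(I\otimes\beta),$$
with all factors evaluated at $s$. Then
$$\mathcal L^\dagger\Psi\mathcal L=(I\otimes\alpha^*)\big(\mathcal M\otimes U_\infty+(I\otimes V_\infty)X(I\otimes Y)\big)(I\otimes\beta)$$
is bounded. Comparison with (6) gives, for each $\eta>0$,
$$\|\Pi_{[\eta,\infty)}\mathcal L^\dagger\Psi\mathcal L\|\le\gamma+\sup_{t\ge c\eta}\big(\|U_t-U_\infty\|+\kappa\|V_t-V_\infty\|\big).$$
The supremum tends to zero because $c=t_0/\lambda_2\to\infty$.

Since $\nu_2^T\Psi\nu_2=\alpha^*T_\infty(\mathbf Q[\nu_2])(s)\beta$, Lemma 8 shows that $\|T_\infty(Q)(s)\|\le\gamma$. By continuity this also holds on $\mathcal Z$. Thus $Q$ is $(\{t_0,\infty\},\gamma)$-admissible, and Lemma 5 gives $\underline\gamma\le\gamma$. ∎

**Corollary 1.** Suppose in addition that $\underline\gamma>\gamma_\star$. For an infinite class closed under taking connected induced subgraphs,
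$$\inf_r\ \liminf_{N\to\infty}\Gamma_r(\mathcal G)=\gamma_\star$$
if and only if the class is not expander-free.

*Proof.* An expander-free class is covered by Theorem 2. Any other such class contains arbitrarily large graphs with $\lambda_2$ bounded away from zero, and Theorem 1 applies to them. ∎

**Remark 2.** Lemma 8 resembles the theorem of Roe and Willett [21], which relates property A to local approximation of operators whose entries tend to zero. Here the graphs are only assumed to contain no expanders, and the local matrix is controlled only through the generally nonlocal product $\mathcal L^\dagger\Psi\mathcal L$.

### C. Worst Case over Graphs

The next theorem shows that neither end of (17) can be improved.

**Theorem 3.** Suppose Assumptions 1 and 2 hold. For the class of trees of degree at most three and every fixed $r$, the lower limit in (17) equals $\underline\gamma$ and the upper limit equals $\overline\gamma$. In particular,
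$$\sup_{\mathcal G}\Gamma_r(\mathcal G)=\overline\gamma\qquad\text{for every }r\ge0.$$

*Proof.* Fix $t_0<t_1<\dots<t_m<\infty$. With $1/t_{m+1}=0$, let $\rho_j=2^{j-m}(1/t_j-1/t_{j+1})$. Take a complete binary tree whose edges lie on levels $j=0,\dots,m$, counted from the root. Replace each level-$j$ edge by a path of $\lceil\rho_jn\rceil$ edges. Replace each leaf by a complete binary tree of depth $\lfloor\sqrt n\rfloor$, called a cluster. If $M$ is the size of a cluster, then $n=o(M)$ as $n\to\infty$.

Let $J_j$ be the orthogonal projection onto the vectors that vanish outside the clusters and are constant on the union of the clusters below each level-$j$ path. Let $J_{-1}$ project onto the indicator of all clusters. These projections are nested.

For an edge $e$, let $S_e$ be the set of nodes below it. Flows on a tree are unique, so
$$\mathcal L^\dagger=\mathcal M\Big(\sum_e\mathbf 1_{S_e}\mathbf 1_{S_e}^T\Big)\mathcal M.$$
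The edges inside the clusters contribute at most $\sqrt nM$ in norm, because the sets $S_e$ at each depth are disjoint. Only $O(n)$ nodes lie outside the clusters. Hence level $j$ contributes $nM2^{m-j}\rho_jJ_j+o(nM)$ to the sum, and $\mathcal M=I-J_{-1}+o(1)$. It follows that, in operator norm,
$$\frac{\mathcal L^\dagger}{nM}=\sum_{k=0}^m\frac1{t_k}(J_k-J_{k-1})+o(1).\tag{18}$$
In particular, $c=nM(1+o(1))$.

For $m=0$, the leading term in (18) has rank one, so $c\lambda_3\to\infty$. By Lemma 4, loops $I\otimes Q$ give $\limsup\Gamma_r\le\underline\gamma$ along these trees. Together with Theorem 2, this proves the first assertion.

Now let $\gamma$ exceed the upper limit over trees, and let $m$ be arbitrary. For large $n$, choose $r$-local loops $\mathbf Q\in H_\infty$ of gain at most $\gamma$. As in the proof of Theorem 2, we may assume that $\mathbf Q[\nu_2]\to Q$, and $X(s)$ is bounded for each $s\notin\mathcal Z$. Lemma 7 then applies to each scalar matrix obtained by fixing one position in the blocks of $\mathbf Q(s)$. In particular, $\mathbf Q(s)$ is bounded.

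Let $h_k$ be the unit vector that has constant modulus on the clusters, vanishes elsewhere, and whose sign records the branch taken at level $k$. It lies in the range of $J_k-J_{k-1}$. By (18), there is a real unit vector $\varphi_k=h_k+o(1)$ in the spectral subspace of $c\mathcal L$ for an interval shrinking to $t_k$. Also $\nu_2=\pm h_0+o(1)$, because $J_0-J_{-1}$ has rank one.

We have $\mathcal E(\varphi_k)\to0$, and the squared entries of $h_k$ do not depend on $k$. Hence (15) gives $\mathbf Q(s)[\varphi_k]-\mathbf Q(s)[\nu_2]\to0$. By (6) and the boundedness of $\mathbf Q(s)$,
$$T_{wz}(s)[\varphi_k]=T_{t_k}(\mathbf Q[\varphi_k])(s)+o(1)\to T_{t_k}(Q)(s).$$
Thus $Q$ is $(\{t_0,\dots,t_m\},\gamma)$-admissible.

The finite set was arbitrary. By the compactness in Lemma 5, some $Q$ is admissible for all finite $t\ge t_0$, and hence also for $t=\infty$. Lemma 5 gives $\overline\gamma\le\gamma$. ∎

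We now add the $H_2$ requirement. Call $(\gamma_2,\gamma_\infty)$ *uniformly recoverable* if there is an $r$ such that every graph of degree at most $\Delta$ has an $r$-local $\mathbf Q\in RH_\infty$ with
$$\|T_{w_0z}\|_2^2<(N-1)\gamma_2^2,\qquad\|T_{wz}\|_\infty<\gamma_\infty.$$
Call the pair *feasible for one agent* if some $\tilde Q\in RH_\infty$ satisfies $\|T^0_{t_0}(\tilde Q)\|_2<\gamma_2$ and $\|T_{t_0}(\tilde Q)\|_\infty<\gamma_\infty$. This is the ordinary mixed $H_2/H_\infty$ problem.

**Theorem 4.** Suppose Assumptions 1 and 2 hold. A pair is uniformly recoverable if it is feasible for one agent and $\gamma_\infty>\overline\gamma$. Conversely, a uniformly recoverable pair is feasible for one agent and satisfies $\gamma_\infty\ge\overline\gamma$.

*Proof.* For the converse, Theorem 3 gives $\gamma_\infty\ge\overline\gamma$. Since $\sum_{i\ge2}\|T_{w_0z}[\nu_i]\|_2^2\le\|T_{w_0z}\|_2^2$, one of the subsystems (7) meets both bounds. It is a closed loop of one agent.

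For sufficiency, take a feasible $\tilde Q$ and the corresponding $Q_a$. By (11) at $t=\infty$ and Lemma 4, there are $\gamma_2'<\gamma_2$ and $t_1$ such that
$$\|T^0_t(Q_a)\|_2\le\gamma_2',\qquad\|T_t(Q_a)\|_\infty<\gamma_\infty\qquad\text{for }t\ge t_1.$$
Choose $Q_b\in\mathcal S$ with $\sup_t\|T_t(Q_b)\|_\infty<\gamma_\infty$. For a small $\eta>0$, choose $r$ such that $p(\lambda)=(1-\lambda/(2\Delta))^r$ satisfies $p(\eta)\le\eta$. Set
$$\mathbf Q=p(\mathcal L)\otimes Q_b+(I-p(\mathcal L))\otimes Q_a.$$
Each subsystem is a convex combination of those produced by $Q_a$ and $Q_b$.

Suppose first that $\lambda_2\le\bar\lambda$, where $\bar\lambda$ is small enough to ensure $c\eta\ge t_1$ and $N\ge\eta^{-1/2}$. The subsystems with $c\lambda_i\ge t_1$ meet the $H_\infty$ bound by convexity. The others have $1-p(\lambda_i)\le rt_1/(2\Delta c)$, so they meet it too after $\bar\lambda$ is reduced. By Lemmas 1 and 4,
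$$\|T_{w_0z}\|_2^2\le(N-1)(\gamma_2'+\kappa\eta)^2+6\kappa^2\sqrt\eta\,N,$$
with $\kappa$ independent of $\eta$. This is below $(N-1)\gamma_2^2$ if $\eta$ was chosen small enough.

For $\lambda_2>\bar\lambda$, use (12) instead. The modal gains now lie in $[t_0,2\Delta t_0/\bar\lambda]$, where $V_t$ is bounded in both norms. Every subsystem is therefore within $\kappa(1-\bar\lambda/(2\Delta))^{r+1}$ of the closed loop given by $\tilde Q$, in both norms. A sufficiently large radius serves all these graphs, and the larger of the two radii serves every graph. ∎

**Remark 3.** These limits belong to the two-step design with $t_0$ fixed in the first step. They do not apply if the coupling gain is retuned afterwards. Nor do they cover inner loops that exchange their states recursively, because such loops generally have unbounded radius as input-output maps. The distinction between these two notions of locality is discussed in [10].

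### D. Single-Input Case

For single-input agents, the levels (10) can be estimated from the nominal design. Define
$$\Theta=t_0H,\qquad\Xi=(1-\Theta)\,C_1(sI-A)^{-1}B_1.$$
Here $\Theta$ is the complementary sensitivity of the state feedback loop of the slowest mode. Neither function involves $G$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold and $u_i$ is scalar. Then $\overline\gamma\le\sqrt2\,\underline\gamma$, and
$$\max\Big\{\gamma_\star,\frac{\|\Xi\|_\infty}{1+\|\Theta\|_\infty}\Big\}\le\underline\gamma\le\max\big\{\gamma_\star,\ \|\Xi\|_\infty+\|\Theta\|_\infty\gamma_\star\big\}.\tag{19}$$
If also $A^TP+PA\le t_0PB_2B_2^TP$, as for an LQR gain, then $\|\Theta\|_\infty\le2$.

*Proof.* Since $H$ is scalar, (9) gives
$$(1+\tau H)\,T_t(Q)=T_{t_0}(Q)+\tau H\,T_\infty(Q).\tag{20}$$
By (8), $1+\tau|H|\le\sqrt2\,|1+\tau H|$, which proves the first claim.

Identity (20) is rational in $t$. At $t=0$ it becomes $T_{t_0}(Q)=\Xi+\Theta T_\infty(Q)$, and this gives the lower bound in (19). The upper bound follows because, by (11), $\|T_\infty(Q)\|_\infty$ can be brought arbitrarily close to $\gamma_\star$. Under the last hypothesis, (8) gives $2\operatorname{Re}H\ge t_0|H|^2$, so $|\Theta|\le2$. ∎

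**Remark 4.** For input disturbances, that is, $B_1=B_2$, we have $\Xi=Z$. The static protocol $u=c(\mathcal L\otimes F)x$ has subsystems $Z/(1+\tau H)$, and so its level is $\|Z\|_\infty$. With an LQR gain, no inner loop of fixed radius can therefore improve on this static protocol by more than a factor of three, asymptotically on expander-free graphs.

## V. Analytical Example

Consider the agents $\dot x_i=ax_i+u_i+w_i$ and $y_i=x_i$, with $a\ge0$ and $C_1=1$. Take $P=1$, $t_0=k>a$ and $G=a+g$ with $g>0$. Both assumptions hold, and high-gain feedback shows that $\gamma_\star=0$.

Here $\Xi=1/(s+k-a)$ and $\Theta=k\Xi$, so (19) gives $\underline\gamma\ge1/(2k-a)$. The subsystems are
$$T_\infty(Q)=\frac{1-Q}{s+g},\qquad T_t(Q)=\frac{1+tT_\infty(Q)}{s+t-a}.$$
The analytic function $Q=1+(s+g)/(2k-a)$ gives
$$T_t(Q)=\frac{2k-a-t}{(2k-a)(s+t-a)},$$
whose modulus is at most $1/(2k-a)$ for $t\ge k$ and $\operatorname{Re}s\ge0$. By Lemma 5,
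$$\underline\gamma=\overline\gamma=\frac1{2k-a}.$$
Thus, for every fixed $r$, $\Gamma_r(\mathcal G)\to1/(2k-a)$ along every growing sequence of planar graphs of bounded degree.

Without an inner loop, the level is $(1+k/g)/(k-a)$. The static protocol has level $1/(k-a)$. In the limit, the inner loop removes the loss caused by the observer and gains a further factor of exactly $(2k-a)/(k-a)$. This factor is two for integrators. It is three for $k=2a>0$, so the constant in Remark 4 is sharp.

A small $\lambda_2$ alone does not cause this limitation. Let $\Delta\ge4$, and join by one edge two copies of an $m$-node cubic expander whose algebraic connectivity is at least $\mu>0$. The resulting graph has $\lambda_2\le2/m$ and $\lambda_3\ge\mu$. The polynomial $(1-\lambda/(2\Delta))^r$ shows that
$$\limsup_{m\to\infty}\delta_r(\mathcal G)\le\Big(1-\frac\mu{2\Delta}\Big)^r.$$
By Theorem 1, the same agents reach any positive level on these graphs with a radius independent of $m$, despite the bottleneck.

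## VI. Conclusions

We have determined limits on the robustness that a residual-driven inner loop of fixed radius can recover, for bounded-degree undirected networks under Assumptions 1 and 2. On expander-free families, the recoverable level lies asymptotically between $\underline\gamma$ and $\overline\gamma$, and trees attain both values. One common local filter is optimal in the worst case over graphs. Additional hops cannot lower that worst-case level, but above it they remove every $H_2$ and $H_\infty$ trade-off beyond that of a single agent.

Two questions remain open: the exact limit for a given family when $\underline\gamma<\overline\gamma$, and the rate at which the radius must grow with the network to pass below $\underline\gamma$.

## References

[1] Z. Li, J. Jiao, and X. Chen, "Distributed optimal control with recovered robustness for uncertain network systems: A complementary design approach," arXiv:2204.07041, 2022.

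[2] K. Zhou and Z. Ren, "A new controller architecture for high performance, robust, and fault-tolerant control," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[3] X. Chen, K. Zhou, and Y. Tan, "Revisit of LQG control: A new paradigm with recovered robustness," in *Proc. IEEE Conf. Decision and Control*, 2019.

[4] K. Zhou and J. C. Doyle, *Essentials of Robust Control*. Prentice Hall, 1998.

[5] J. Xu, X. Chen, Y. Tan, and K. Zhou, "Multi-objective complementary control," arXiv:2312.09521, 2023.

[6] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880, 2017.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

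[9] E. Tegling, R. H. Middleton, and M. M. Seron, "Scalability and fragility in bounded-degree consensus networks," arXiv:1907.02717, 2019.

[10] E. Jensen and B. Bamieh, "On structured-closed-loop versus structured-controller design: The case of relative measurement feedback," arXiv:2008.11291, 2020.

[11] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[12] R. J. Lipton and R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, vol. 36, 1979.

[13] B. Mohar, "Isoperimetric numbers of graphs," *J. Combin. Theory Ser. B*, vol. 47, 1989.

[14] R. R. Phelps, "Gaussian null sets and differentiability of Lipschitz map on Banach spaces," *Pacific J. Math.*, vol. 77, 1978.

[15] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[16] N. Dunford and J. T. Schwartz, *Linear Operators, Part I*. Interscience, 1958.

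[17] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[18] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[19] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[20] G. Kun, "On sofic approximations of property (T) groups," arXiv:1606.04471, 2016.

[21] J. Roe and R. Willett, "Ghostbusting and property A," *J. Funct. Anal.*, vol. 266, 2014.
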